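\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[The Dimension of a Sample Path of a Stochastic PDE]{Nonlinear Principal Components and the Dimension of a Sample Path of a Stochastic PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we determine the least number of nonlinear factors that reproduce one trajectory of a smooth stochastic PDE exactly. Near every time in an open dense set, the smallest moving manifold of parabolic class $C^k$ containing the path has the dimension of the $k$-th space of a derived flag of the coefficients. This number is finite for every $k$, even when the equation has no finite-dimensional realization. On the other hand, a fit with $d$ factors and $2d+1$ derivatives forces the Lie algebra condition for a $d$-factor realization, and $2d$ derivatives do not.

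The theory leads to a test of that condition, a problem raised by Ohashi and Simas. We introduce a nonlinear principal component analysis whose eigenvalues recover the H\"ormander weights. The resulting test is strongly consistent for one discretely observed noisy path on a fixed horizon, with unknown coefficients. We also show that no consistent test exists if the number of factors is left unspecified.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A randomly evolving curve, such as a forward rate curve, is usually summarized by a few factors. One looks for a smooth family of curves $G$ and a $d$-dimensional process $M$ such that
\begin{equation}\label{fit}
r_t=G(t,M_t).
\end{equation}
Suppose that the curve solves a stochastic PDE
\begin{equation}\label{spde}
dr_t=\big(Ar_t+F(r_t)\big)dt+\sum_{j=1}^m\sigma^j(r_t)\,dB^j_t,\qquad 0\le t\le T.
\end{equation}
If the manifolds $G(t,\cdot)$ are deterministic and invariant, then \eqref{fit} is called a finite-dimensional realization (FDR). Bj\"ork and Svensson \cite{BS} and Filipovi\'c and Teichmann \cite{FT} characterized the existence of FDRs by the rank of the Lie algebra generated by the coefficients.

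An observer knows neither the coefficients nor the solutions issued from other initial curves. Only one trajectory is available. Ohashi and Simas \cite{OS} developed a principal component analysis (PCA) that estimates the invariant manifold from such data, provided that it exists, is affine, and has a known parametrization. They listed the construction of a test for its existence as a central unsolved problem.

A geometric question lies behind the statistical one. Suppose that \eqref{fit} holds exactly along the observed path, with $G$ chosen after seeing the data. What does this say about the equation, and how small can $d$ be? We answer both questions without assuming an affine structure.

\subsection{Contributions}
Let $\mu$ be the Stratonovich drift of \eqref{spde}. Define finite sets of vector fields by $\cB_0=\emptyset$, $\cB_1=\{\sigma^1,\dots,\sigma^m\}$ and
\begin{equation}\label{flag}
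\cB_k=\cB_{k-1}\cup[\cB_{k-1},\cB_{k-1}]\cup[\mu,\cB_{k-2}],\qquad k\ge2.
\end{equation}
Let $\cQ_k(x)$ be the span of the fields in $\cB_k$ at $x$, and let $\cQ_\infty(x)=\bigcup_k\cQ_k(x)$. This is a parabolic form of Cartan's derived flag. It can grow much faster than H\"ormander's flag, because $\cB_k$ contains brackets of length $2^{k-1}$.

Let $\mathfrak d_k(t)$ be the least $d$ for which \eqref{fit} holds near $t$ with $G$ an immersion of class $C^k$, one time derivative counting as two. Our first main result, Theorem \ref{thm:dim}, states that almost surely
\begin{equation}\label{main}
\mathfrak d_k(t)=\dim\cQ_k(r_t)
\end{equation}
on an open dense set of times, and at all times when the ranks are constant. No nondegeneracy is assumed. Theorem \ref{thm:static} gives the corresponding formula for ordinary, time-independent $C^k$ manifolds when the noise has rank at least $2k+5$.

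The right side of \eqref{main} is always finite. Thus the path locally has exact finite-dimensional fits of every finite smoothness, even if $\dim\cQ_\infty=\infty$. These fits depend on the path and need not be invariant, yet they satisfy the usual consistency conditions at every observed point. There is a sharp threshold at which a fit becomes informative. By Theorem \ref{thm:threshold}, a $d$-factor fit of class $C^{2d+1}$ forces $\dim\cQ_\infty\le d$ along the path, whereas one of class $C^{2d}$ is compatible with $\dim\cQ_\infty=\infty$.

The second part of the article is statistical. On a window of length $h$, we regress the increments of the data on their own nonlinear monomials and apply PCA to the residual. Theorem \ref{thm:pca} shows that the leading eigenvalues are $h^{w_i+o(1)}$, where the $w_i$ are the H\"ormander weights. Thresholding one eigenvalue gives a strongly consistent test of $\dim\cQ_\infty\le d$ (Theorem \ref{thm:test}). In contrast, the hypothesis $\dim\cQ_\infty<\infty$ cannot be tested consistently (Proposition \ref{prop:no}). Together these results settle the testing problem of \cite{OS} for smooth equations, at the level of consistency.

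Let us compare with earlier work. Invariance theory, from \cite{BC} to the recent treatment of $C^1$ manifolds in \cite{AT}, concerns deterministic manifolds that are invariant from each of their points. Tangency then holds on a relatively open set. We only have tangency along one rough curve, and this is why the smoothness affects the dimension. Trade-offs between smoothness and tangency to non-involutive distributions are studied deterministically by Alberti, Massaccesi and Merlo \cite{AMM}. We know of no precedent for \eqref{main}, even for finite-dimensional diffusions.

On the statistical side, the rank tests of \cite{JP,RW,St} and the covariation analysis of Schroers \cite{Sc} concern the volatility, that is, $\cQ_1$. The closest work is by Malliavin, Mancino and Recchioni \cite{MMR}. The idea of measuring Lie brackets and hypoellipticity on a single trajectory, by means of volatility estimates, is theirs. To our knowledge, no consistent test for the rank of the whole Lie algebra, drift included, has been given. Our statistic borrows from multiscale PCA \cite{LMR} and from local polynomial estimation of manifolds \cite{AL}, both developed for independent samples.

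\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the setting and gives two pathwise lemmas. Section \ref{sec:dim} proves the dimension formulas. Section \ref{sec:threshold} contains the smoothness threshold and examples. Section \ref{sec:test} develops the nonlinear PCA and the test. The stochastic Taylor formula used throughout is proved in the Appendix.

\section{Assumptions and Preliminary Results}\label{sec:prelim}

\subsection{Notation}
Let $B$ be an $m$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$, with $m<\infty$. Let $A$ generate a $C_0$-semigroup on a separable Hilbert space $E$. We equip $E_n=\operatorname{dom}(A^n)$ with its graph norm and $E_\infty=\bigcap_nE_n$ with its Fr\'echet topology. The following hypothesis is always in force.

\begin{assumption}\label{ass}
For every $n$, the maps $F,\sigma^1,\dots,\sigma^m$ restrict to $C^\infty$ maps $E_n\to E_n$. The initial curve $r_0\in E_\infty$ is deterministic, and $r$ is a strong solution of \eqref{spde} on $[0,T]$ with continuous paths in every $E_n$.
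\end{assumption}

Such a solution exists if the coefficients are also Lipschitz on each $E_n$. Taking $E=\R^N$ and $A=0$ covers every smooth non-exploding diffusion. Curves are observed in a separable Hilbert space $H$ into which $E$ is continuously injected, for instance $E$ itself or $L^2$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Hilbert norms and inner products.

A map from an open subset of $E_\infty$ to a Hilbert space is \emph{smooth} if it is locally the restriction of a $C^\infty$ map on an open subset of some $E_n$. Smooth functions of $(t,x)$ are defined in the same way. A \emph{vector field} is an $E_\infty$-valued map that is smooth into each $E_n$. We put $Uf=D_xf\cdot U$ and $[U,U']=DU'\cdot U-DU\cdot U'$. Let
$$
\mu=A+F-\tfrac12\sum_jD\sigma^j\cdot\sigma^j,\qquad V_0=\partial_t+\mu,\qquad V_j=\sigma^j\quad(1\le j\le m).
$$
For a word $I=(i_1,\dots,i_p)$ in $\{0,\dots,m\}$, the \emph{weight} $\|I\|$ is $p$ plus the number of zeros in $I$. With $B^0_t=t$, we set
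$$
V_I=V_{i_1}\cdots V_{i_p},\qquad B^I_{s,t}=\int_{s<t_1<\dots<t_p<t}\circ\,dB^{i_1}_{t_1}\cdots\circ dB^{i_p}_{t_p}.
$$
The empty word gives $V_I=\mathrm{id}$ and $B^I=1$.

A \emph{bracket} is one of $V_1,\dots,V_m$, or an iterated commutator of length at least two of $V_0,\dots,V_m$. Its weight is counted as for words. H\"ormander's flag is
$$
\cH_k(x)=\operatorname{span}\{U(x):U\text{ is a bracket of weight at most }k\},
$$
with $\cH_k=\{0\}$ for $k\le0$. Induction on the weight gives $\cH_k\subset\cQ_k$, and hence $\bigcup_k\cH_k=\cQ_\infty$.

\begin{remark}\label{rem:fdr}
The Lie algebra generated by $V_0,\dots,V_m$ has rank $1+\dim\cQ_\infty(x)$ at $(t,x)$. Therefore $\dim\cQ_\infty\le d$ is the Lie algebra condition for an FDR with at most $d$ factors besides time. It is necessary for a smooth FDR. If the rank is constant on an open set, it is also locally sufficient, by the Frobenius theorems of \cite{BS} (bounded $A$) and \cite{FT} (coefficients that are Banach maps). We take this condition as the hypothesis to be tested. Its sufficiency is not used in any proof.
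\end{remark}

For functions of $(t,y)\in\R\times\R^d$, the derivative $\partial^\beta=\partial_t^{\beta_0}\partial_{y_1}^{\beta_1}\cdots\partial_{y_d}^{\beta_d}$ has weight $|\beta|=2\beta_0+\beta_1+\dots+\beta_d$. Monomials are weighted likewise. A function is \emph{of class $C^k$} if its derivatives of weight at most $k$ exist in any order and are continuous, and those of weight $k-1$ have time increments $o(|t-s|^{1/2})$, locally uniformly. For time-independent functions this is the usual class $C^k$.

This class is stable under products, composition in $y$ and local inversion in $y$. For $k=1$, this follows from the local Lipschitz bounds in $y$. For $k\ge2$, a continuous $g$ is in $C^k$ exactly when $D_yg\in C^{k-1}$ and $\partial_tg\in C^{k-2}$, so the chain rule and induction apply.

\begin{definition}
Let $k\ge1$ and let $J\subset(0,T)$ be an open interval. A \textbf{$d$-factor fit of class $C^k$} on $J$ consists of a continuous $M:J\to\R^d$ and an $H$-valued map $G$ of class $C^k$ near the graph of $M$, such that $r_t=G(t,M_t)$ and $D_yG(t,M_t)$ is injective for all $t\in J$. The fit is \textbf{stationary} if $G$ does not depend on $t$. We denote by $\mathfrak d_k(t)$ the least number of factors of a fit of class $C^k$ on a neighborhood of $t$, and by $\mathfrak s_k(t)$ the least number for a stationary fit.
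\end{definition}

Both $G$ and $M$ may depend on $\omega$ in an arbitrary way.

\subsection{Analysis of functions along the path}
Since the fits are chosen after the path, we need statements that hold for all functions simultaneously. The first is a uniform version of the stochastic Taylor formula (see \cite{BA}).

\begin{lemma}\label{lem:taylor}
Outside one null set, the following holds for all $0<\gamma<1/2$ and $k\ge0$. For each word $I$, $|B^I_{s,t}|\le C|t-s|^{\gamma\|I\|}$ on $[0,T]$. For each compact interval $J$ and each smooth $f$ defined near $\{(t,r_t):t\in J\}$,
$$
f(t,r_t)=\sum_{\|I\|\le k}V_If(s,r_s)\,B^I_{s,t}+O\big(|t-s|^{\gamma(k+1)}\big),
$$
uniformly for $s\le t$ in $J$. The constants are random.
\end{lemma}

Given a bounded linear map $\pi:H\to\R^d$, let $\cC^k$ be the set of finite sums of functions $a(x)g(t,\pi x)$, where $a$ is smooth, $g$ is of class $C^k$, and both are real and defined near the relevant piece of path. A vector field maps $\cC^k$ into $\cC^{k-1}$, and $V_0$ maps $\cC^k$ into $\cC^{k-2}$. For a fixed interval $J$ of positive length, we write $f\equiv0$ if $f(t,r_t)=0$ for all $t\in J$. The next lemma is a pathwise Doob--Meyer principle in the spirit of \cite{HP,FS}.

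\begin{lemma}\label{lem:dm}
Outside one null set, the following holds for all $J$, $\pi$ and $f\equiv0$. If $f\in\cC^1$, then $V_jf\equiv0$ for $1\le j\le m$. If $f\in\cC^2$, then also $V_0f\equiv0$.
\end{lemma}

\begin{proof}
The law of $(h^{-1/2}B^j_{s,s+h},\,h^{-1}B^{(i,j)}_{s,s+h})_{i,j\ge1}$ does not depend on $h$. By the support theorem \cite{SV}, applied to linear controls, its support contains $(v,\frac12v\otimes v)$ for every $v\in\R^m$. By Fatou's lemma and Blumenthal's zero--one law, this point is almost surely a cluster point as $h\downarrow0$. We require this for all rational $s$ and for $v=0$ and the coordinate vectors. Let $s$ be a rational interior point of $J$.

Along a sequence corresponding to the $j$-th coordinate vector, Lemma \ref{lem:taylor} gives $r_{s+h}-r_s=\sqrt h\,\sigma^j(r_s)+o(\sqrt h)$ in each $E_n$. For $f\in\cC^1$ it follows that $0=\sqrt h\,V_jf(s,r_s)+o(\sqrt h)$.

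Along a sequence corresponding to $v=0$,
$$
r_{s+h}-r_s=\sum_{j\ge1}\sigma^j(r_s)B^j_{s,s+h}+h\mu(r_s)+o(h)=o(\sqrt h).
$$
If $f\in\cC^2$, the quadratic Taylor term is $o(h)$, and $V_jf(s,r_s)=0$ for $j\ge1$ by the first part. Hence $0=hV_0f(s,r_s)+o(h)$. Continuity extends both conclusions to all of $J$.
\end{proof}

\section{The derived flag and the number of factors}\label{sec:dim}

Throughout this section, we fix $k\ge1$ and a path for which Lemmas \ref{lem:taylor} and \ref{lem:dm} hold.

\subsection{Directions that every fit must contain}
The derived flag appears for the following reason. Tangency of $[U,U']$ costs only one derivative more than the costlier of $U$ and $U'$, rather than the sum of the two costs.

\begin{proposition}\label{prop:lower}
For every fit of class $C^k$ on $J$ and every $t\in J$, the range of $D_yG(t,M_t)$ contains $\cQ_k(r_t)$.
\end{proposition}

\begin{proof}
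We first show by induction on $k$ that
\begin{equation}\label{ind}
f\in\cC^k,\quad f\equiv0,\quad U\in\cB_k\quad\Longrightarrow\quad Uf\equiv0 .
\end{equation}
For $k=1$ this is Lemma \ref{lem:dm}. Let $k\ge2$ and $U,U'\in\cB_{k-1}$. The functions $Uf$ and $U'f$ belong to $\cC^{k-1}$ and vanish on the path, by induction. Applying the induction hypothesis to them gives $[U,U']f=UU'f-U'Uf\equiv0$.

Now let $U\in\cB_{k-2}$, so that $k\ge3$. Then $Uf\in\cC^2$ and $Uf\equiv0$, so $V_0Uf\equiv0$ by Lemma \ref{lem:dm}. Also $V_0f\in\cC^{k-2}$ and $V_0f\equiv0$, so $UV_0f\equiv0$ by induction. Thus $[\mu,U]f\equiv0$, and \eqref{ind} follows.

Given a fit and a time in $J$, choose $\pi$ so that $\pi D_yG$ is invertible there. After a local change of the variable $y$, we may assume that $\pi G(t,y)=y$, so that $M_t=\pi r_t$. Apply \eqref{ind} to $f(t,x)=\langle\ell,x-G(t,\pi x)\rangle$ for all $\ell\in H$. This gives $U(r_t)=D_yG(t,M_t)\,\pi U(r_t)$ for $U\in\cB_k$.
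\end{proof}

\begin{remark}
If $k\ge2$, the identity $V_0f\equiv0$ shows that $\mu-\partial_tG$ is tangent as well. Hence every such fit satisfies the consistency conditions of Bj\"ork and Christensen \cite{BC} along the path.
\end{remark}

\subsection{Compatible local models}\label{sec:models}
We now show that no further direction is forced. Call a time \emph{$k$-regular} if $d_i=\dim\cQ_i(r_t)$ is constant in a neighborhood of it for each $i\le k$. These dimensions are bounded, integer-valued and lower semicontinuous in $t$. Therefore the $k$-regular times form an open dense set.

Fix a $k$-regular time and put $d=d_k$. Choose $W_1,\dots,W_d$ such that, for each $i\le k$, the fields $W_1,\dots,W_{d_i}$ belong to $\cB_i$ and form a basis of $\cQ_i$ at that point of the path. Choose $\pi:H\to\R^d$ such that the matrix $\pi W=(\pi W_1,\dots,\pi W_d)$ is invertible on an open neighborhood $\mathcal U$ of that point. Let $J=[t_0,t_1]$ be a small neighborhood of the time, on which $r_t\in\mathcal U$ and the dimensions are constant. We write $y_t=\pi r_t$.

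Let $\mathcal A$ be the algebra of smooth real functions on $\mathcal U$, modulo those that vanish on $r(J)$. We identify $H$-valued smooth functions in the same way. By Lemma \ref{lem:dm}, each $V_j$ acts as a derivation on these quotients, and so does each combination of brackets with smooth coefficients. Two such combinations that agree on $r(J)$ act identically.

Let $\cL_i$ be the $\mathcal A$-module of derivations generated by $\cB_i$. Leibniz's rule gives
\begin{equation}\label{modules}
[\cL_i,\cL_i]\subset\cL_{i+1},\qquad[V_0,\cL_i]\subset\cL_{i+2}.
\end{equation}
For $i\le k$, the module $\cL_i$ is generated by $W_1,\dots,W_{d_i}$. Indeed, along $r(J)$, each $U\in\cB_i$ is a combination of these fields, and the coefficients are entries of the smooth map $(\pi W)^{-1}\pi U$.

We work with formal power series in $\tau$, of weight two, and $u_1,\dots,u_d$, of weight one. The symbol $\cO_n$ stands for a series all of whose terms have weight at least $n$. Let $\mathrm x:\mathcal U\to H$ be the inclusion, and set
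$$
Z=e^{\tau V_0}e^{u_1W_1}\cdots e^{u_dW_d}\,\mathrm x .
$$
This is the formal manifold through each point given by canonical coordinates of the second kind. Its tangent space at the base point is $\cQ_k$, which need not be integrable. The next lemma is the key step: moving the base point in a noise direction nevertheless displaces this manifold only at order $k$. The ordering of the exponentials is what makes the argument work.

\begin{lemma}\label{lem:key}
Let $1\le i\le k$ and $U\in\cL_i$. There are polynomials $b_a$ in $(\tau,u)$ with coefficients in $\mathcal A$ such that
$$
UZ=\sum_{a=1}^db_a\,\partial_{u_a}Z+\cO_{k+1-i}.
$$
\end{lemma}

\begin{proof}
We have $\partial_{u_a}Z=\widetilde W_aZ$, where
$$
\widetilde W_a=e^{\tau\operatorname{ad}V_0}e^{u_1\operatorname{ad}W_1}\cdots e^{u_{a-1}\operatorname{ad}W_{a-1}}W_a .
$$
It suffices to prove $U=\sum_ab_a\widetilde W_a+\cO_{k+1-i}$. We use descending induction on $i$, and we may take $U=W_a$ with $a\le d_i$.

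All the fields $W_1,\dots,W_a$ occurring in $\widetilde W_a$ lie in $\cL_i$. By \eqref{modules}, for $i'\ge i$, bracketing with one of them maps $\cL_{i'}$ into $\cL_{i'+1}$, while bracketing with $V_0$ maps it into $\cL_{i'+2}$. So the coefficient $U_\beta$ of the monomial $(\tau,u)^\beta$ in $\widetilde W_a$ lies in $\cL_{i+|\beta|}$, and
$$
W_a=\widetilde W_a-\sum_{1\le|\beta|\le k-i}(\tau,u)^\beta\,U_\beta+\cO_{k+1-i}.
$$
If $i=k$, the sum is empty. If $i<k$, the induction hypothesis writes each $U_\beta$ as a combination of $\widetilde W_1,\dots,\widetilde W_d$ with error $\cO_{k+1-i-|\beta|}$. After multiplication by $(\tau,u)^\beta$, this error is $\cO_{k+1-i}$.
\end{proof}

We next turn this formal statement into an estimate along the path.

\begin{lemma}\label{lem:jets}
There are $H$-valued polynomials $P_s(t,y)$ of weight at most $k$, continuous in $s\in J$, with $P_s(s,y_s)=r_s$ and $\pi P_s(t,y)=y$, such that for every $\gamma<1/2$,
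\begin{equation}\label{whitney}
|\partial^\beta(P_{s'}-P_s)(s,y_s)|\le C|s'-s|^{\gamma(k+1-|\beta|)},\qquad|\beta|\le k,\quad s\le s'\text{ in }J.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\pi Z-\pi\mathrm x$. Since $\pi W$ is invertible, $(\tau,u)\mapsto(\tau,\eta)$ is an invertible formal change of variables over $\mathcal A$. Giving $\eta$ weight one, the change and its inverse both preserve $\cO_n$. Write $Z=g(\tau,\eta)$. Then $g(0,0)=\mathrm x$ and $\pi g=\pi\mathrm x+\eta$. Define
$$
\nabla_j=V_j-(\pi\sigma^j)\cdot\partial_\eta\quad(j\ge1),\qquad\nabla_0=V_0-(\pi\mu)\cdot\partial_\eta-\partial_\tau ,
$$
where the $V_j$ act on the coefficients of series in $(\tau,\eta)$.

Differentiate $Z=g(\tau,\pi Z-\pi\mathrm x)$, and put $N=\mathrm{id}-D_\eta g\,\pi$. For any of our derivations $U$, we obtain
\begin{equation}\label{chain}
N\,\partial_{u_a}Z=0,\qquad N\,\partial_\tau Z=\partial_\tau g,\qquad N\,UZ=Ug-D_\eta g\,\pi U\mathrm x .
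\end{equation}
Lemma \ref{lem:key} with $i=1$ now gives $\nabla_jg=\cO_k$ for $j\ge1$. Since $V_0Z=\partial_\tau Z$, we also get $\nabla_0g=0$.

Let $\bar g$ be the part of $g$ of weight at most $k$. The operators $\nabla_j$, $j\ge1$, lower the order by at most one, and $\nabla_0$ lowers it by at most two. Hence
\begin{equation}\label{order}
\nabla_I\bar g=\cO_{k+1-\|I\|},\qquad1\le\|I\|\le k.
\end{equation}
Choose smooth representatives of the coefficients of $\bar g$. Let $\Gamma(s,x)$ be the polynomial $(t,y)\mapsto\bar g(x;t-s,y-\pi x)$, and let $P_s=\Gamma(s,r_s)$. The map $\Gamma$ is smooth, with values in the Hilbert space of polynomials of weight at most $k$. By the chain rule,
$$
V_I\Gamma(s,x)=(\nabla_I\bar g)(x;t-s,y-\pi x).
$$
Lemma \ref{lem:taylor} yields
$$
P_{s'}-P_s=\sum_{1\le\|I\|\le k}V_I\Gamma(s,r_s)\,B^I_{s,s'}+O\big(|s'-s|^{\gamma(k+1)}\big).
$$
Apply $\partial^\beta$ and evaluate at $(s,y_s)$. By \eqref{order}, the terms with $\|I\|\le k-|\beta|$ vanish. The remaining terms satisfy \eqref{whitney}.
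\end{proof}

\subsection{The dimension formula}
It remains to glue the local models. We use a Whitney-type construction that averages over past times.

\begin{theorem}\label{thm:dim}
Almost surely, for every $k\ge1$ and $t\in(0,T)$, we have $\mathfrak d_k(t)\ge\dim\cQ_k(r_t)$. At every $k$-regular time, and hence on an open dense set,
$$
\mathfrak d_k(t)=\dim\cQ_k(r_t)<\infty .
$$
\end{theorem}

\begin{proof}
The inequality is Proposition \ref{prop:lower}. For the converse, we keep the notation of Section \ref{sec:models}. Choose $\gamma<1/2$ such that $\alpha=2\gamma(k+1)$ exceeds $k$. Since $y$ is H\"older continuous with an exponent larger than $\gamma$, we may shrink $J$ so that $|y_t-y_s|\le|t-s|^\gamma$ on $J$. For $s<t_0$, put $P_s=P_{t_0}$ and $y_s=y_{t_0}$.

Let $0<\delta\le1$, $t\in J$, $t-\delta\le s\le s'\le t$ and $|y-y_t|\le3\delta^\gamma$. Expand the polynomial $P_{s'}-P_s$ around $(s\vee t_0,y_s)$, and use \eqref{whitney} and $\delta\le\delta^{2\gamma}$. For every $\beta$, this gives
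\begin{equation}\label{near}
|\partial^\beta(P_{s'}-P_s)(t,y)|\le C\delta^{\gamma(k+1-|\beta|)}\le C\delta^{(\alpha-|\beta|)/2}.
\end{equation}

Let $\psi$ be a smooth probability density supported in $(0,1)$. Put $\delta_n=2^{-n}$ and $\psi_n=\delta_n^{-1}\psi(\cdot/\delta_n)$. Let $\chi$ be smooth on $\R^d$, equal to one on the unit ball and to zero outside the ball of radius two. For $t_0<t<t_1$, define
$$
G_n(t,y)=\int\psi_n(t-s)P_s(t,y)\,ds,\qquad y^n_t=\int\psi_n(t-s)\,y_s\,ds,
$$
$$
G=G_0+\sum_{n\ge0}T_n,\qquad T_n(t,y)=\chi\Big(\frac{y-y^n_t}{\delta_n^\gamma}\Big)\,(G_{n+1}-G_n)(t,y).
$$
We have $|y^n_t-y_t|\le\delta_n^\gamma$, and $|\partial_t^py^n_t|\le C_p\delta_n^{\gamma-p}$ for $p\ge1$. Thus the cutoff is supported in $|y-y_t|\le3\delta_n^\gamma$, and its derivative $\partial^\beta$ is $O(\delta_n^{-|\beta|/2})$. Moreover,
$$
G_{n+1}-G_n=\iint\psi_{n+1}(t-s')\,\psi_n(t-s)\,(P_{s'}-P_s)\,ds\,ds' .
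$$
Leibniz's rule and \eqref{near} therefore give
$$
|\partial^\beta T_n|\le C_\beta\,\delta_n^{(\alpha-|\beta|)/2}\qquad\text{for every }\beta .
$$
Since $\alpha>k$, the series converges uniformly together with its derivatives of weight at most $k$. Let $|\beta|=k-1$ and $\theta=(\alpha-k+1)/2\in(\frac12,1)$. Then
$$
\sum_n|\partial^\beta T_n(t,y)-\partial^\beta T_n(t',y)|\le C\sum_n\delta_n^\theta\min\Big(1,\frac{|t-t'|}{\delta_n}\Big)\le C|t-t'|^\theta .
$$
Hence $G$ is of class $C^k$.

Because $\pi G_n(t,y)=y$ for all $n$, we have $\pi G(t,y)=y$, so $D_yG$ is injective. At $y=y_t$, every cutoff equals one and the series telescopes:
$$
G(t,y_t)=\lim_nG_n(t,y_t)=P_t(t,y_t)=r_t .
$$
This is a fit with $d=\dim\cQ_k(r_t)$ factors.
\end{proof}

\begin{remark}
The optimal factors $\pi r_t$ are linear functionals of the curve. Once $W$, $\pi$ and $J$ have been chosen, the manifold $G(t,\cdot)$ uses only the path up to time $t$.
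\end{remark}

\subsection{Time-independent manifolds}
The same phenomenon occurs for a single, ordinary $C^k$ submanifold containing the range of the path. Now the drift itself must be tangent. Put $\cB'_1=\cB_1$ and
$$
\cB'_k=\cB'_{k-1}\cup[\cB'_{k-1},\cB'_{k-1}]\cup\{\mu\},\qquad k\ge2,
$$
and let $\cS_k(x)$ be the span of $\cB'_k$ at $x$.

\begin{theorem}\label{thm:static}
Almost surely, $\mathfrak s_k(t)\ge\dim\cS_k(r_t)$ for all $k$ and $t$. Equality holds whenever the dimensions of $\cS_1,\dots,\cS_k$ are constant along the path near $t$ and $\dim\cS_1(r_t)\ge2k+5$.
\end{theorem}

\begin{proof}
On time-independent functions, $V_0=\mu$ costs only one derivative. The first paragraph of the proof of Proposition \ref{prop:lower}, together with Lemma \ref{lem:dm} for $\mu$, therefore gives \eqref{ind} for $\cB'_k$ and such functions. The lower bound follows as before.

For the converse, repeat Section \ref{sec:models} with $\cB'_i$ in place of $\cB_i$ and without the variable $\tau$. Lemma \ref{lem:key} is unchanged. In place of $\nabla_0g=0$ we have $\nabla_0g=\cO_{k-1}$. This is trivial for $k=1$, and for $k\ge2$ it follows from \eqref{chain} and Lemma \ref{lem:key}, because $\mu\in\cL_2$. Thus \eqref{order} still holds, and we obtain polynomials $P_s(y)$ satisfying \eqref{whitney}. By re-expansion, the same bound holds at $y_{s'}$.

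We now need a lower bound on $|y_{s'}-y_s|$. Let $p=2k+5$, and choose $\nu$ with $\frac12+\frac1{p-4}<\nu<\frac12+\frac1{2k}$. For $\gamma<1/2$ close enough to $1/2$,
$$
\nu k<\gamma(k+1),\qquad\kappa:=p(\nu-\tfrac12)+1-2\nu/\gamma>0 .
$$
In particular $\nu<2\gamma$. Regard $\sigma(x)$ as a map $\R^m\to H$, and fix a rational $\epsilon>0$. For $h=2^{-n}$, a grid of mesh $h^{\nu/\gamma}$ in $[0,T]$ contains $O(h^{1-2\nu/\gamma})$ pairs with $h/4\le s'-s\le2h$. Call such a pair bad if the $p$-th singular value of $\sigma(r_s)$ is at least $\epsilon$ and
$$
|\sigma(r_s)(B_{s'}-B_s)|\le nh^\nu .
$$
Conditionally on $\mathcal F_s$, a pair is bad with probability $O(n^ph^{p(\nu-1/2)})$. The union bound $O(n^ph^\kappa)$ is summable in $n$. So almost surely, for each $\epsilon$, there are no bad pairs for large $n$.

Moving an arbitrary pair to the grid changes $\sigma(r_s)(B_{s'}-B_s)$ by $O(h^\nu)$, by $\gamma$-H\"older continuity. On $J$, the $p$-th singular value is bounded below. It follows that $|\sigma(r_s)(B_{s'}-B_s)|\ge|s'-s|^\nu$ for all sufficiently close $s<s'$ in $J$. The map $\pi$ is uniformly injective on $\cS_k(r_s)$ for $s\in J$, and
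$$
y_{s'}-y_s=\pi\sigma(r_s)(B_{s'}-B_s)+O(|s'-s|^{2\gamma}).
$$
After shrinking $J$, we conclude that $|y_{s'}-y_s|\ge c|s'-s|^\nu$ on $J$.

For $|\beta|\le k$ we have $\gamma(k+1-|\beta|)>\nu(k-|\beta|)$. Hence \eqref{whitney} gives
$$
|\partial^\beta(P_{s'}-P_s)(y_s)|=o\big(|y_{s'}-y_s|^{k-|\beta|}\big),
$$
uniformly for $s,s'\in J$ as $|y_{s'}-y_s|\to0$. This is the hypothesis of Whitney's extension theorem for maps into a normed space \cite[3.1.14]{Fe}. That theorem provides a $C^k$ map $G:\R^d\to H$ whose $k$-jet at each $y_s$ is $P_s$. Then $G(y_s)=r_s$ and $\pi DG(y_s)=\mathrm{id}$, as required.
\end{proof}

Some restriction on the noise is necessary. For $r_t=(B^1_t,t)\in\R^2$ we have $\dim\cS_1=1$, but no piece of a Brownian graph lies on a $C^1$ curve. We do not determine $\mathfrak s_k$ for noise of small rank.

\section{Exact fits versus finite-dimensional realizations}\label{sec:threshold}

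The condition $\dim\cQ_\infty\le d$ involves infinitely many brackets. The following lemma shows that finitely many suffice at almost every time, without any constant rank hypothesis.

\begin{lemma}\label{lem:finite}
Almost surely, for Lebesgue-almost every $t$ and every $d\ge0$,
$$
\dim\cH_{2d+1}(r_t)\le d\quad\Longrightarrow\quad\dim\cQ_\infty(r_t)\le d .
$$
\end{lemma}

\begin{proof}
Fix an orthonormal basis $(e_n)$ of $H$. Let $\mathcal E$ be the countable family consisting of all finite minors $\det(\langle e_{n_a},U_b\rangle)_{a,b}$, with the $U_b$ brackets, and all their derivatives $V_I$. Let $f\in\mathcal E$. The occupation times formula gives
$$
\int_0^T\mathbf 1_{\{f(r_t)=0\}}\sum_{j\ge1}V_jf(r_t)^2\,dt=0 .
$$
Suppose that $f$, $V_jf$ and $V_iV_jf$ vanish at $r_t$ for all $i,j\ge1$, but $V_0f(r_t)\ne0$. Lemma \ref{lem:taylor} gives $f(r_{t+h})=hV_0f(r_t)+o(h)$, so $t$ is a zero that is isolated from the right. There are at most countably many such times.

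Consequently, for almost every $t$, each $f\in\mathcal E$ that vanishes at $x=r_t$ also satisfies $V_jf(x)=0$ for $0\le j\le m$. By iteration, $f$ is \emph{flat} at $x$, meaning that $V_If(x)=0$ for all $I$.

Fix such an $x$ with $\dim\cH_{2d+1}(x)\le d$. Two consecutive spaces among the $d+2$ spaces $\cH_{-1}(x),\cH_1(x),\dots,\cH_{2d+1}(x)$ coincide, say $\cH_k(x)=\cH_{k+2}(x)$. Choose brackets $W_1,\dots,W_q$ of weight at most $k$ that form a basis of this space. Let $\pi$ consist of $q$ coordinates for which $\pi W(x)$ is invertible.

For a bracket $U$ of weight at most $k+2$, put $R=U-W(\pi W)^{-1}\pi U$. Each coordinate of $R$ is a minor of order $q+1$ that vanishes at $x$, divided by $\det\pi W$. Hence $R$ is flat at $x$.

Let $\mathcal M$ be the set of germs at $x$ of fields $\sum_ac_aW_a+R$, with $c_a$ smooth and $R$ flat at $x$. We have shown that $\mathcal M$ contains $V_1,\dots,V_m$ and all $[V_j,W_a]$, $0\le j\le m$. By Leibniz's rule, $[V_j,R]$ is flat whenever $R$ is. So $\mathcal M$ is stable under each $\operatorname{ad}V_j$. By the Jacobi identity it contains every bracket, and thus $\cQ_\infty(x)=\cH_k(x)$.
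\end{proof}

\begin{theorem}\label{thm:threshold}
Almost surely, whenever the path has a $d$-factor fit of class $C^{2d+1}$ on an open interval $J$, we have $\dim\cQ_\infty(r_t)\le d$ for all $t\in J$. On the other hand, there is an equation with $\dim\cQ_\infty=\infty$ everywhere whose paths have, near every time and for every $d\ge1$, a $d$-factor fit of class $C^{2d}$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:lower} gives $\dim\cH_{2d+1}(r_t)\le\dim\cQ_{2d+1}(r_t)\le d$ on $J$. Lemma \ref{lem:finite} gives the conclusion for almost every $t\in J$, and lower semicontinuity extends it to all of $J$.

For the second assertion, let $E$ be the Sobolev space $H^1$ of the circle $\mathbb T=\R/\mathbb Z$, and consider
\begin{equation}\label{linear}
dr_t=\partial_xr_t\,dt+\sigma\,dB_t,\qquad r_0=0,\qquad\sigma\in C^\infty(\mathbb T).
\end{equation}
Here $\cQ_k=\operatorname{span}\{\sigma^{(i)}:2i+1\le k\}$. Unless $\sigma$ is a trigonometric polynomial, its derivatives are linearly independent. In that case $\dim\cQ_{2d}=d$ and $\dim\cQ_\infty=\infty$, and Theorem \ref{thm:dim} applies.
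\end{proof}

\noindent\textbf{Example.} In \eqref{linear} the two flags coincide, but in general they do not. Let $r$ be the log-signature of a three-dimensional Brownian motion, truncated at level four. The layers $\mathfrak g_1,\dots,\mathfrak g_4$ of the free Lie algebra have dimensions $3,3,8,18$, so $\dim\cH_k=3,6,14,32$ for $k=1,\dots,4$. The space $\cQ_3$ also contains $[\mathfrak g_2,\mathfrak g_2]$, which has dimension three. Hence $\mathfrak d_k=3,6,17,32$.

\medskip
\noindent\textbf{Example.} By Theorem \ref{thm:static}, short pieces of a Brownian path in the Heisenberg group $\R^{2n+1}$, $n\ge4$, lie on $C^1$ hypersurfaces. No piece lies on a $C^2$ hypersurface.

\section{Testing for Finite-Dimensional Invariant Manifolds}\label{sec:test}

We now fix a deterministic time $s\in[0,T)$. Instead of the path, we are given a measurable approximation $\hat r:[0,T]\to H$ computed from the data. By Lemma \ref{lem:finite}, it is enough to recover finitely many of the spaces $\cH_k(r_s)$. They are smaller than the $\cQ_k(r_s)$, and they can be found from an approximate fit at a single base point.

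\subsection{The residual covariance operator}
Fix an integer $K\ge1$. For $(\tau,\xi)\in\R\times H$, let
$$
\Phi(\tau,\xi)=\big(\tau^a\xi^{\otimes b}\big)_{a+b\le K,\ (a,b)\ne(0,1)},
$$
an element of a direct sum of Hilbert tensor powers of $H$. It lists all monomials of degree at most $K$ except $\xi$ itself. Put
$$
f_{\ell,c}(\tau,\xi)=\langle\ell,\xi\rangle-\langle c,\Phi(\tau,\xi)\rangle .
$$
The \emph{residual covariance operator} $\widehat C_h$ is the self-adjoint operator on $H$ defined by
\begin{equation}\label{cov}
\langle\widehat C_h\ell,\ell\rangle=\min_c\Big\{\frac1h\int_0^hf_{\ell,c}(\tau,\hat r_{s+\tau}-\hat r_s)^2\,d\tau+h^{K+1}|c|^2\Big\}.
\end{equation}
This is a ridge regression with a polynomial kernel, so its spectrum is computed from inner products of increments. The operator is nonnegative, and the choice $c=0$ shows that it has finite trace. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its eigenvalues, completed by zeros.

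Its analysis rests on one probabilistic lemma and one algebraic lemma.

\begin{lemma}\label{lem:gram}
Almost surely, as $h\downarrow0$ and uniformly over real vectors $(a_I)$,
$$
\frac1h\int_0^h\Big(\sum_{\|I\|\le K}a_IB^I_{s,s+\tau}\Big)^2d\tau=h^{o(1)}\sum_{\|I\|\le K}h^{\|I\|}a_I^2 .
$$
\end{lemma}

\begin{proof}
Let $\Sigma_h$ be the Gram matrix in $L^2(0,1)$ of the functions $v\mapsto h^{-\|I\|/2}B^I_{s,s+hv}$. Its law does not depend on $h$.

The iterated integrals solve the finite-dimensional system $dx^{Ij}=x^I\circ dB^j$, with $x^\emptyset=1$. For this system, $V_{I'}x^I=\mathbf 1_{\{I=I'\}}$ at the initial point. If $\sum_Ia_Ix^I$ vanishes along an initial piece of the path, Lemma \ref{lem:dm} therefore gives $a_I=0$ for all $I$. Hence $\det\Sigma_h>0$ almost surely.

The Carbery--Wright inequality \cite{CW} states that $\mathbb P(|Y|\le\epsilon\|Y\|_{L^2})\le Cq\,\epsilon^{1/q}$ for a nonzero Gaussian polynomial $Y$ of degree at most $q$, with $C$ universal. By $L^2$ approximation, it holds in any finite sum of Wiener chaoses, and so it applies to $\det\Sigma_h$. Combine it with Markov's inequality for the trace and the Borel--Cantelli lemma. For each $\epsilon>0$ and all small dyadic $h$, we get $\det\Sigma_h\ge h^\epsilon$ and $\operatorname{tr}\Sigma_h\le h^{-\epsilon}$. All eigenvalues of $\Sigma_h$ are thus $h^{o(1)}$ along dyadic $h$. Monotonicity of $\int_0^h$ gives the result for all $h$.
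\end{proof}

Write $a_I(\ell,c)$ for the value at $(s,r_s)$ of $V_I$ applied to $(t,x)\mapsto f_{\ell,c}(t-s,x-r_s)$. The next lemma is Bella\"iche's construction of privileged coordinates \cite{Be}, adapted to the drift and to infinite dimensions.

\begin{lemma}\label{lem:priv}
Let $0\le k\le K$. For each $\ell\perp\cH_k(r_s)$, there is $c$ with $|c|\le C|\ell|$ and $a_I(\ell,c)=0$ for all $\|I\|\le k$. The constant $C$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
Choose brackets $W_1,\dots,W_q$ of weight at most $k$ such that, for each $i\le k$, those of weight at most $i$ form a basis of $\cH_i(r_s)$. Put $W_0=V_0$. Let $\Lambda$ be the set of multi-indices $\beta$ for which $W^\beta=W_0^{\beta_0}\cdots W_q^{\beta_q}$ has total weight at most $k$.

Suppose that $W^\beta f(s,r_s)=0$ for all $\beta\in\Lambda$. We claim that $U_1\cdots U_pf(s,r_s)=0$ whenever each $U_i$ is a bracket or $V_0$ and the total weight is at most $k$. We use induction on $p$. Exchanging two adjacent factors produces a shorter product of the same weight, so the factors may be permuted freely. Each bracket $U_i$ is a constant combination of fields $W_a$ of no greater weight, plus a field that vanishes at $r_s$. A product containing the latter is zero at $(s,r_s)$, as one sees by moving it to the left. The remaining products are permutations of the $W^\beta$, which proves the claim.

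Choose $\pi:H\to\R^q$ with $(\pi W_1,\dots,\pi W_q)(r_s)=\mathrm{id}$, and set
$$
z_0=t-s,\qquad(z_1,\dots,z_q)=\pi(x-r_s)-(t-s)\pi\mu(r_s).
$$
Then $W_az_b(s,r_s)=\mathbf 1_{\{a=b\}}$. Consequently $W^\beta z^{\beta'}(s,r_s)=\beta!\,\mathbf 1_{\{\beta=\beta'\}}$ whenever $\sum_a\beta'_a\ge\sum_a\beta_a$. For
$$
f=\langle\ell,x-r_s\rangle-\sum_{\beta\in\Lambda}c_\beta z^\beta,
$$
the equations $W^\beta f(s,r_s)=0$, $\beta\in\Lambda$, therefore form an invertible triangular system. Its solution is a bounded linear function of $\ell$. The coefficient of $z_a$, $a\ge1$, is $\langle\ell,W_a(r_s)\rangle=0$. Every other $z^\beta$ is a linear functional of $\Phi$, so $f$ has the form $f_{\ell,c}$.
\end{proof}

\subsection{Main results}
Let $w_i=\inf\{k:\dim\cH_k(r_s)\ge i\}$, which may be infinite. Let $p_k$ be the orthogonal projection onto $\cH_k(r_s)$, and let $\hat p_k$ be the spectral projection of $\widehat C_h$ associated with $(h^{k+1/2},\infty)$.

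\begin{theorem}\label{thm:pca}
Let $h\downarrow0$ along a sequence, and suppose that $\sup_t|\hat r_t-r_t|=O(h^{(K+1)/2})$ almost surely. Then, almost surely,
$$
\hat\lambda_i=h^{w_i+o(1)}\ \text{ if }w_i\le K,\qquad\hat\lambda_i\le h^{K+1-o(1)}\ \text{ if }w_i>K,
$$
and $\|\hat p_k-p_k\|\le h^{1/2-o(1)}$ for $1\le k\le K$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:taylor} to the smooth map $(t,x)\mapsto(x-r_s,\Phi(t-s,x-r_s))$. Since $\Phi$ is Lipschitz on bounded sets, for every $\gamma<1/2$ we have
$$
f_{\ell,c}(\tau,\hat r_{s+\tau}-\hat r_s)=\sum_{\|I\|\le K}a_I(\ell,c)B^I_{s,s+\tau}+O\big(h^{\gamma(K+1)}(|\ell|+|c|)\big),
$$
uniformly in $\ell$, $c$ and $\tau\le h$. Add $h^{K+1}|\ell|^2$ to \eqref{cov}. Up to a factor $h^{o(1)}$, the squared error is then absorbed by the penalty. Lemma \ref{lem:gram} yields, uniformly in $\ell$,
$$
\langle\widehat C_h\ell,\ell\rangle+h^{K+1}|\ell|^2=h^{o(1)}\min_c\Big\{\sum_{\|I\|\le K}h^{\|I\|}a_I(\ell,c)^2+h^{K+1}\big(|\ell|^2+|c|^2\big)\Big\}.
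$$
We claim that this minimum is comparable, with constants independent of $h$ and $\ell$, to
$$
\Delta_h(\ell)=\sum_{k=1}^Kh^k|p_k\ell|^2+h^{K+1}|\ell|^2 .
$$

A bracket $U$ of weight $k$ is a constant combination of the $V_I$ with $\|I\|=k$. Since $D_\xi\Phi(0,0)=0$, the same combination of the $a_I(\ell,c)$ equals $\langle\ell,U(r_s)\rangle$, whatever $c$ is. This proves the lower bound.

For the upper bound, write $\ell=\sum_{k=0}^K\ell_k$, where $\ell_k=(p_{k+1}-p_k)\ell$ for $k<K$ and $\ell_K=\ell-p_K\ell$. Then $\ell_k\perp\cH_k(r_s)$. Lemma \ref{lem:priv} provides $c_k$ for which the expression in braces, evaluated at $(\ell_k,c_k)$, is $O(h^{k+1}|\ell_k|^2)$. Taking $c=\sum_kc_k$ proves the claim.

The assertions on the eigenvalues now follow from the min--max principle. In particular, $\hat p_k$ and $p_k$ eventually have the same finite rank, and $\widehat C_h\ge h^{k+o(1)}\hat p_k$. For a unit vector $\ell\perp\cH_k(r_s)$, we have $\Delta_h(\ell)=O(h^{k+1})$, so $|\hat p_k\ell|^2\le h^{1-o(1)}$. For projections of equal finite rank, $\|\hat p_k-p_k\|=\|\hat p_k(\mathrm{id}-p_k)\|$, which completes the proof.
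\end{proof}

Suppose now that the $n$-th data set yields an approximation $\hat r^n$ such that
\begin{equation}\label{proxy}
\sup_t|\hat r^n_t-r_t|=O(\epsilon_n)\quad\text{almost surely,}
\end{equation}
for a known positive sequence $\epsilon_n\to0$. Any rate is allowed.

\medskip
\noindent\textbf{Example.} Let $E$ be continuously embedded in $H^1(0,1)$, and let $H=L^2(0,1)$. Suppose that we observe
\begin{equation}\label{data}
X_{ij}=r_{iT/n}(j/n)+\varepsilon_{ij},\qquad1\le i,j\le n,
\end{equation}
where the errors are independent and centered, with uniformly bounded moments of each order. Let $\hat r^n$ be the piecewise constant function obtained by averaging over blocks of about $\sqrt n\times\sqrt n$ sites. The field $r$ is $\frac25$-H\"older in time and $\frac12$-H\"older in space, so the bias is $O(n^{-1/5})$. Each of the $O(n)$ averaged errors is $O(n^{-1/2})$ in every $L^p$. By the Borel--Cantelli lemma, \eqref{proxy} holds with $\epsilon_n=n^{-1/5}$.

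\begin{theorem}\label{thm:test}
Assume \eqref{proxy}. Given $d\ge0$, compute $\widehat C_h$ from $\hat r^n$ with $K=2d+1$ and $h=\epsilon_n^{1/(d+1)}$. Reject the hypothesis $\dim\cQ_\infty(r_s)\le d$ if and only if
$$
\hat\lambda_{d+1}>h^{2d+3/2}.
$$
For Lebesgue-almost every $s$, this decision is almost surely correct for all large $n$. Moreover, the least value of $d$ that is not rejected converges almost surely to $\dim\cQ_\infty(r_s)\in\{0,1,\dots,\infty\}$.
\end{theorem}

By convention, we do not reject when $s+h>T$.

\begin{proof}
By Theorem \ref{thm:pca}, the test eventually rejects if $w_{d+1}\le2d+1$, and eventually accepts otherwise. Thus it eventually accepts exactly when $\dim\cH_{2d+1}(r_s)\le d$. By Lemma \ref{lem:finite} and Fubini's theorem, for almost every $s$ this is almost surely equivalent to $\dim\cQ_\infty(r_s)\le d$. The last assertion follows because any finite number of these tests are eventually correct together.
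\end{proof}

\begin{remark}
A true hypothesis is eventually accepted at every $s$. If the dimensions of the $\cH_k$ are constant on the state space, there are no exceptional times at all. The procedure requires no knowledge of $A$, $F$, $\sigma$ or $m$. We make no claim of optimality for the bandwidth, which decreases slowly when $d$ is large.
\end{remark}

Finally, we show that a bound on the number of factors must be part of the hypothesis. The obstruction is topological, as in Dembo and Peres \cite{DP}.

\begin{proposition}\label{prop:no}
Consider the equations \eqref{linear} and the data \eqref{data}, with independent standard Gaussian errors that are independent of $B$. There is no sequence of tests whose rejection probability tends to $0$ for every $\sigma$ with $\dim\cQ_\infty<\infty$ and to $1$ for every other $\sigma$.
\end{proposition}

\begin{proof}
For fixed $n$, the data form a centered Gaussian vector. Its covariance is nondegenerate and depends continuously on $\sigma\in C^\infty(\mathbb T)$. The rejection probability of any test is therefore continuous in $\sigma$. By Baire's theorem, a pointwise limit of continuous functions on this Fr\'echet space has a point of continuity. The required limit is $0$ on the trigonometric polynomials and $1$ on their complement. Both sets are dense, so it has no point of continuity.
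\end{proof}

\section{Appendix: Proof of Lemma \ref{lem:taylor}}

Let $R_{s,t}$ be either $B^I_{s,t}$, with $q=\|I\|\ge1$, or the remainder of the expansion when $f$ is the inclusion $\mathrm x$ into $E_n$, with $q=k+1$. By repeated use of It\^o's formula and conversion to It\^o form, $R_{s,t}$ is a finite sum of iterated It\^o and Lebesgue integrals of weight at least $q$. Their innermost integrands are constants or continuous adapted processes of the form $V_{I'}\mathrm x(r_\cdot)$. After stopping, we may assume that these integrands are bounded. The Burkholder--Davis--Gundy inequality then gives
$$
\|R_{s,t}\|_{L^p}\le C_p|t-s|^{q/2}\qquad\text{for all }p<\infty .
$$

For dyadic $h$, take a grid of mesh $h^{2q}$. It contains $O(h^{-4q})$ pairs. Apply Markov's inequality with $p$ large and the Borel--Cantelli lemma. For all small $h$, we get $|R_{s,t}|\le h^{\gamma q}$ at all grid pairs with $t-s\le3h$.

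The processes $V_{I'}\mathrm x(r_\cdot)$ and $B^{I'}_{0,\cdot}$ are It\^o processes with continuous coefficients, and hence are $\frac14$-H\"older. By Chen's relation, so is $(s,t)\mapsto R_{s,t}$. Moving an arbitrary pair to the grid therefore costs $O(h^{q/2})$. This proves $|R_{s,t}|\le C|t-s|^{\gamma q}$ for all $s\le t$. Only countably many null sets have been discarded.

The passage to a general $f$ is deterministic. Regard time as an additional coordinate, and write $\bar{\mathrm x}=(t,\mathrm x)$. By compactness of the path, Taylor's formula of order $k$ for $f$ at $(s,r_s)$ has a uniform remainder $O(|t-s|^{\gamma(k+1)})$. Substitute into it the expansion of $(t-s,r_t-r_s)$ just proved. By the shuffle identity for Stratonovich integrals, the coefficient of $B^I_{s,t}$, $1\le\|I\|\le k$, is
$$
\sum_{p\ge1}\frac1{p!}\sum D^pf\big(V_{I_1}\bar{\mathrm x},\dots,V_{I_p}\bar{\mathrm x}\big),
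$$
where the inner sum runs over the ordered splittings of $I$ into $p$ nonempty complementary subwords. By the chain rule, this equals $V_If$. All other terms are $O(|t-s|^{\gamma(k+1)})$. \qed

\end{document}
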